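# A SHORT ANALYSIS OF THE DEEP-CUT ELLIPSOID ALGORITHM FOR LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

We give short, self-contained proofs of the iteration bound of Goldfarb and Todd for the ellipsoid algorithm and of the minimum-volume theorem behind it. Minimality of the update follows from comparing two inscribed cones. The iteration bound follows from one quadratic identity and the inequality between trace and determinant. For a linear program in $n\ge2$ variables, bounded by the box used to start the algorithm and with a ball in its feasible region, the argument also removes a term of order $n^2\log n$ from their bound. Arithmetic is assumed exact.

*Key words:* Ellipsoid Algorithm, Linear Programming, Deep Cuts, Minimum-Volume Ellipsoids.

## 1. Introduction

This note concerns the number of iterations that the ellipsoid algorithm of Goldfarb and Todd [5] needs to solve approximately

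$$\begin{aligned}&\text{minimize}&&c^{\mathrm T}x,\\&\text{subject to}&&x\in X\equiv\{x\in R^n\mid A^{\mathrm T}x\le b,\ 0\le x\le u\}.\end{aligned}\tag{1.1}$$

Throughout, $n\ge2$ (as the update formulae require), arithmetic is exact, norms are Euclidean and logarithms are natural. Let $z^*$ be the optimal value, let $\bar z=\sum_{c_j>0}c_ju_j$ be the maximum of $c^{\mathrm T}x$ over the box, and let $U=(u_1\cdots u_n)^{1/n}$.

Suppose that $X$ contains a ball of radius $\lambda>0$ and that $0<\eta<1$. The main convergence theorem of [5], Theorem 5.1 there, states that a run of

$$k\ge2n(n+1)\left[\log U+\tfrac12\log n-1+\log(1/\lambda)+\log(1/\eta)\right]\tag{1.2}$$

iterations produces a point $\bar x\in X$ with $c^{\mathrm T}\bar x\le(1-\eta)z^*+\eta\bar z$. It rests on Theorem 2.1 of [5], which describes a single update and whose proof is only outlined there. We prove both theorems in full, and show that (1.2) can be replaced by the weaker requirement

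$$k\ge2n^2\log\frac{U}{2\lambda\eta}.\tag{1.3}$$

Section 2 treats a single cut. There the function $f(s)=(1-s)(1-s^2)^{(n-1)/2}$, which measures a cone inscribed in a ball, gives at once the volume ratio, its monotonicity, the rate of decrease and the minimality of the update. We need no symmetrization, no parametrized family of ellipsoids and no optimality conditions for enclosing ellipsoids. Section 3 bounds a determinant from below, and Section 4 applies this bound to the algorithm. No earlier result on the ellipsoid algorithm is used.

We end this section by indicating what is borrowed. The method is due to Yudin and Nemirovskii [14] and Shor [11], and was applied to linear programming by Khachian [7]; see also Gacs and Lovasz [4]. Deep cuts appear in Shor and Gershovich [12]. That the update is smallest among all ellipsoids containing the retained part is known from König and Pallaschke [8] and Todd [13]. Güler and Gürtuna [6] derive it from symmetry and semi-infinite or nonlinear programming. The short treatments of Bubeck [1] and Saxena [10] consider central cuts and optimize within a rotationally symmetric family. The rate $\mathrm e^{-1/(2n)}$ is in [1], and the device of shrinking a feasible ball towards an optimal point is standard [1, 5].

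The closest antecedents of our argument are Todd's observation [13] that the new quadratic inequality combines the old one with that of a slab, and the resulting representation of Burrell and Todd [2]. Dadush, Végh and Zambelli [3] analyze the method through such quadratic forms, and Rodomanov and Nesterov [9] compare traces and determinants for a related method. The two steps that we have not seen elsewhere are the cone comparison (2.7) and the evaluation of the slab representation at the center of an inscribed ball in Lemma 3.1.

## 2. Cuts

Let $B$ be symmetric and positive definite, and write

$$E=\{x\mid g(x)\ge0\},\qquad g(x)=1-(x-x_0)^{\mathrm T}B^{-1}(x-x_0).\tag{2.1}$$

A cut is a half-space $H=\{x\mid a^{\mathrm T}x\le\beta\}$ with $a\ne0$. Put $\gamma=a^{\mathrm T}Ba$. The *depth* of $H$ in $E$ is $\alpha=(a^{\mathrm T}x_0-\beta)/\gamma^{1/2}$. For $-1<\alpha<1$, the updated ellipsoid $E_+=\{x\mid g_+(x)\ge0\}$ is defined as in (2.1) from

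$$x_1=x_0-\tau\frac{Ba}{\gamma^{1/2}},\qquad B_+=\delta\left(B-\sigma\frac{Baa^{\mathrm T}B}{\gamma}\right),\tag{2.2}$$

where

$$\tau=\frac{1+n\alpha}{n+1},\qquad\delta=\frac{1-\alpha^2}{1-n^{-2}},\qquad\sigma=\frac{2\tau}{1+\alpha}.$$

These parameters satisfy

$$1-\tau=\frac{1-\alpha}{1+1/n}=n(\tau-\alpha),\qquad\delta(1-\sigma)=(1-\tau)^2.$$

In particular $\sigma<1$, and $\sigma\ge0$ when $\alpha\ge-1/n$.

Choose $J$ with $JJ^{\mathrm T}=B$ and $J^{\mathrm T}a=-\gamma^{1/2}e_1$, and introduce coordinates $(t,w)\in R\times R^{n-1}$ by $x=x_0+J(t,w)$. Then $H=\{t\ge\alpha\}$ and

$$g=1-t^2-\|w\|^2,\qquad g_+=1-\frac{(t-\tau)^2}{(1-\tau)^2}-\frac{\|w\|^2}{\delta}.\tag{2.3}$$

The point $p$ with coordinates $(1,0)$ minimizes $a^{\mathrm T}x$ over both $E$ and $E_+$.

The difference $\delta g_+-g$ is a polynomial in $t$ alone, of degree at most two, and its coefficient of $t^2$ is $-\sigma/(1-\sigma)$. It vanishes at $t=1$. It also vanishes at $t=\alpha$, where its value is $\delta(1-n^{-2})-(1-\alpha^2)$. Therefore

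$$\delta g_+=g+\frac{\sigma}{1-\sigma}\,(t-\alpha)(1-t).\tag{2.4}$$

Next let $f(s)=(1-s)(1-s^2)^{(n-1)/2}$ for $-1<s<1$. Multiplying the semi-axes in (2.3) gives

$$r(\alpha)\equiv\frac{\operatorname{vol}E_+}{\operatorname{vol}E}=\left(\frac{\det B_+}{\det B}\right)^{1/2}=(1-\tau)\,\delta^{(n-1)/2}=\frac{f(\alpha)}{f(-1/n)},\tag{2.5}$$

and we have

$$(\log f)'(s)=-\frac{1+ns}{1-s^2}.\tag{2.6}$$

The following theorem contains Theorem 2.1 of [5]. Only part (b) and the identity (2.4) are needed for the iteration bound.

**Theorem 2.1.** *Let $n\ge2$ and $-1<\alpha<1$.*

(a) *The point $p$ minimizes $a^{\mathrm T}x$ over $E_+$, and $E_+\cap\partial H=E\cap\partial H$. If $\alpha\ge-1/n$, then $E_+\supseteq E\cap H$. If $\alpha=-1/n$, then $E_+=E$.*

(b) *The ratio $r$ in (2.5) increases to $1$ on $(-1,-1/n]$ and decreases on $[-1/n,1)$. For $\alpha\ge0$ we have $r(\alpha)<\mathrm e^{-1/(2n)}$.*

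(c) *Among all ellipsoids containing $p$ and $E\cap\partial H$, the ellipsoid $E_+$ is the unique one of least volume. In particular, it is the smallest ellipsoid with the first two properties in* (a) *and, if $\alpha\ge-1/n$, the smallest containing $E\cap H$.*

**Proof.** Part (a) is read off from (2.3) and (2.4). Indeed, the last term of (2.4) vanishes on $\partial H$, is nonnegative on $E\cap H$ when $\sigma\ge0$, and is identically zero when $\alpha=-1/n$.

The monotonicity in (b) is the sign of (2.6). For $\alpha\ge0$,

$$-\log r(\alpha)=\int_{-1/n}^{\alpha}\frac{1+ns}{1-s^2}\,\mathrm ds>\int_{-1/n}^{0}(1+ns)\,\mathrm ds=\frac1{2n}.$$

For (c), let $F$ be any ellipsoid containing $p$ and $E\cap\partial H$. Since $\partial H$ meets $F$ in more than one point, the depth $s$ of $H$ in $F$ lies in $(-1,1)$. Let $C(F)$ be the cone with base $F\cap\partial H$ whose apex minimizes $a^{\mathrm T}x$ over $F$. In coordinates that make $F$ the unit ball, this cone has height $1-s$ and base radius $(1-s^2)^{1/2}$. Hence

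$$\operatorname{vol}C(F)=\kappa f(s)\operatorname{vol}F,$$

where $\kappa>0$ depends only on $n$.

The base of $C(F)$ contains that of $C(E)$, and its apex is at least as far from $\partial H$ as $p$ is. So $\operatorname{vol}C(F)\ge\operatorname{vol}C(E)$. Since $f$ is largest at $-1/n$, we obtain

$$f(-1/n)\operatorname{vol}F\ \ge\ f(s)\operatorname{vol}F\ \ge\ f(\alpha)\operatorname{vol}E.\tag{2.7}$$

By (2.5), this says that $\operatorname{vol}F\ge\operatorname{vol}E_+$.

Equality forces $s=-1/n$ and $C(F)=C(E)$, with the same base and apex. These data determine $F$. To see this, map two such ellipsoids affinely onto the unit ball so that $H$ becomes $\{t\ge-1/n\}$. The transition between the two maps fixes the apex and preserves the base. It therefore has the form $(t,w)\mapsto(t,Qw)$ with $Q$ orthogonal, and so it preserves the ball. $\square$

## 3. Sums of slabs

Let $S$ be a ball with center $y$ and radius $\rho>0$. A *slab function* for $S$ is a quadratic

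$$(v^{\mathrm T}x-l)(h-v^{\mathrm T}x),\qquad\text{where } l\le v^{\mathrm T}x\le h\text{ for all }x\in S.$$

A nonnegative multiple of a slab function is again a slab function.

**Lemma 3.1.** *If the function $g$ in (2.1) is a finite sum of slab functions for $S$, then $S\subseteq E$ and*

$$(\det B)^{1/n}\ge n\rho^2.$$

**Proof.** Write $g(x)=\sum_i(v_i^{\mathrm T}x-l_i)(h_i-v_i^{\mathrm T}x)$. Every term is nonnegative on $S$, so $S\subseteq E$. Comparing quadratic parts gives $B^{-1}=\sum_iv_iv_i^{\mathrm T}$. At the center $y$, both factors of the $i$th term are at least $\rho\|v_i\|$. Hence

$$1\ge g(y)\ge\rho^2\sum_i\|v_i\|^2=\rho^2\operatorname{tr}B^{-1}\ge n\rho^2(\det B)^{-1/n},$$

where the last step is the arithmetic–geometric mean inequality for the eigenvalues of $B^{-1}$. $\square$

## 4. The algorithm

We recall how the algorithm of [5] operates on (1.1). It starts from the ellipsoid $E_0$ with $x_0=u/2$ and $B_0=\operatorname{diag}(nu_1^2/4,\dots,nu_n^2/4)$. Writing $x=(\xi_1,\dots,\xi_n)$, the corresponding function (2.1) is

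$$g_0(x)=\sum_{j=1}^n\frac{4}{nu_j^2}\,\xi_j(u_j-\xi_j).\tag{4.1}$$

The algorithm stores the best feasible point $\bar x$ found so far and its value $\beta_0=c^{\mathrm T}\bar x$, with $\beta_0=+\infty$ until there is such a point. Given $E_i$, with center $x_i$, matrix $B_i$ and function $g_i$, it selects a cut as follows.

*Case 1: $x_i\notin X$.* The cut is an inequality violated by $x_i$, taken from the constraints of $X$ and $c^{\mathrm T}x\le\beta_0$, or a nonnegative combination of two such inequalities.

*Case 2: $x_i\in X$.* The algorithm moves from $x_i$ along each of $-c$ and $-B_ic$ as far as feasibility permits, and updates $\bar x$ and $\beta_0$ if it finds a better point. Now $\beta_0\le c^{\mathrm T}x_i$, and the cut is $c^{\mathrm T}x\le\beta_0$.

In either case $E_{i+1}$ is obtained from (2.2). We use only two features of these rules:

(A) $\beta_0$ never increases, and when finite it is the value of a stored point $\bar x\in X$.

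(B) Each cut has depth $\alpha\ge0$ and is satisfied by every $x\in X$ with $c^{\mathrm T}x\le\beta_0$.

**Remarks.** (1) The bounds $0\le x\le u$ are constraints of (1.1), so they are not widened into artificial bounds. Thus $E_0$ is the initial ellipsoid used in Theorem 5.1 of [5].

(2) The implementation in [5] sets some constraints aside temporarily, but checks them all before making an objective cut in Case 2. It also stores $B_i$ in factored form. Neither device affects (A) or (B).

(3) As in [5], the theorem concerns a run that lasts $k$ iterations, that is, one not ended sooner by a stopping test.

**Theorem 4.1.** *Let $n\ge2$ and $0<\eta<1$, and suppose that $X$ contains a ball of radius $\lambda>0$. Let the algorithm above, or any method that starts from $E_0$, updates by (2.2) and satisfies* (A) *and* (B)*, perform*

$$k\ge2n^2\log\frac{U}{2\lambda\eta}$$

*iterations in exact arithmetic. Then it has found $\bar x\in X$ with $c^{\mathrm T}\bar x\le(1-\eta)z^*+\eta\bar z$. In particular, this conclusion holds whenever $k$ satisfies (1.2).*

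**Proof.** Shrink the given ball by the factor $\eta$ towards an optimal solution. The result is a ball $S\subseteq X$ of radius $\rho=\lambda\eta$ on which

$$c^{\mathrm T}x\le\zeta\equiv(1-\eta)z^*+\eta\bar z.$$

Suppose that $\beta_0>\zeta$ after $k$ iterations. By (A) and (B), all $k$ cuts then contain $S$.

We claim that each of $g_0,\dots,g_k$ is a sum of slab functions for $S$. For $g_0$ this is (4.1). If it holds for $g_i$, then $S$ lies in $E_i$ as well as in the next cut. So $\alpha\le t\le1$ on $S$, and $\alpha<1$ because $S$ has interior points. Thus $(t-\alpha)(1-t)$ is a slab function, and (2.4), with $0\le\sigma<1$, gives the claim for $g_{i+1}$.

Since $U\ge2\lambda$ and $\eta<1$, we have $k\ge1$. Lemma 3.1, equation (2.5) and Theorem 2.1(b) now yield

$$n\rho^2\le(\det B_k)^{1/n}<\mathrm e^{-k/n^2}(\det B_0)^{1/n}=\mathrm e^{-k/n^2}\,\frac{nU^2}{4}.$$

Hence $k<2n^2\log(U/(2\rho))$, a contradiction. So $\beta_0\le\zeta$, and (A) provides $\bar x$.

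Finally, the bracket in (1.2) equals

$$\log\frac{U}{2\lambda\eta}+\log\frac{2\sqrt n}{\mathrm e}.$$

Both terms are positive, the second because $2\sqrt2>\mathrm e$. Therefore (1.2) implies (1.3). $\square$

The constant $-1$ in (1.2) deserves a comment. The volume estimate in [5] gives (1.2) if its logarithms are taken to base 2. With natural logarithms, that estimate gives the constant $-\log2$ in place of $-1$. Theorem 4.1 covers both readings, since the bracket in base 2 is $\log_2(U\sqrt n/(2\lambda\eta))$, which also exceeds $\log(U/(2\lambda\eta))$.

The gain comes from the factor $n$ in Lemma 3.1. The inclusion $S\subseteq E_k$ alone gives only $(\det B_k)^{1/n}\ge\rho^2$, and using it instead would add $n^2\log n$ iterations to (1.3). The factor $n$ cannot be increased, because the lemma holds with equality for $E_0$ when the box is a cube and $S$ is its inscribed ball.
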